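\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{Relative Entropy is the Only $f$-Divergence from the Standard Normal
Prior that Ensures a Unique Feedback Nash Equilibrium in General-Sum LQ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which policy regularizers can enforce a unique feedback
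Nash Equilibrium (NE) in finite-horizon general-sum Linear-Quadratic (LQ) games.
Relative entropy to a standard normal prior is known to do so when its weight
$\tau$ is large. We construct one two-agent game, with two-dimensional controls
and nondegenerate noise, in which every $f$-divergence from this prior, other than
a multiple of relative entropy, yields at least three NE for \emph{every}
$\tau>0$. In a three-agent variant, relative entropy to any non-Gaussian prior
density yields multiple NE for every $\tau>0$. The equilibria differ on a nonempty
open set of initial states, which depends on the regularizer and on $\tau$. Thus
neither the divergence nor the prior can be replaced alone. We then show that they
can be replaced together. Tsallis relative entropy of order $1+2/\nu$ to a Student
prior with $\nu$ degrees of freedom gives every LQ game a unique feedback NE with
quadratic values, once $\tau$ is large. We also find a sharp coupling threshold,
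equal to $1/4$, for Hellinger regularization of a scalar one-step game.
\end{abstract}

\section{Introduction}
Penalizing the divergence of a policy from a prior is a standard device in
multi-agent reinforcement learning. It encourages exploration, and it can make
equilibria unique and computable. In a finite normal-form game the choice of
penalty matters little for this purpose, since any strongly convex penalty with a
large weight makes the game strongly monotone.

For general-sum Linear-Quadratic (LQ) games, Zaman, Aggarwal, Bastopcu and
Ba\c{s}ar \cite{zaman} analyzed relative entropy to a standard normal prior. They
obtain a unique linear Gaussian feedback Nash Equilibrium (NE), and a contractive
best response map, when the weight satisfies
\begin{equation}\label{eq:source}
\tau>2\gamma_B^2\gamma_P(N-1).
\end{equation}
Here $N$ is the number of agents, and $\gamma_B,\gamma_P$ bound the input and
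Riccati matrices. If $\tau$ is too small, their $\delta$-augmentation technique
raises it until such a condition holds. They close by asking what happens under
other regularizers, and name the Hellinger--Bhattacharyya family.

One might expect the same theory with different constants. We show that, with the
standard normal prior, it has no counterpart for any other $f$-divergence,
however large $\tau$ is. The obstruction comes from the interaction of the agents
over time. An agent's value contains the product of a state coordinate and the mean
action of another agent. If that mean is even slightly nonlinear, a large state
magnifies its curvature until the regularizer is overwhelmed. Uniqueness therefore
needs an \emph{exactly} affine mean response, which is a very rigid property.

\medskip\noindent\textbf{Literature Review.}
Gaussian equilibria of LQ games are derived under Shannon entropy in \cite{mehr},
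and under relative entropy to Gaussian priors in \cite{zaman,lidard,liu}. The
paper \cite{hambly} uses system noise to obtain convergence of policy gradient
methods. General convex regularizers are treated for finite models in
\cite{geist,mcmahan}. For a single agent, LQ problems have been solved with
Tsallis entropy \cite{donnelly,hashizume} and in a risk-sensitive R\'enyi
framework \cite{ito}. The closest result to our Section~\ref{sec:student} is
\cite[Theorem~2]{hashizume}. The entropy there involves no prior and is translation
invariant, so it leaves the feedback gain unchanged and cannot weaken the coupling
between agents. Power divergences were proposed for heavy-tailed reference measures
in \cite{dey}, to ensure that static moment problems have solutions. Finally,
memory is a classical source of multiple NE in LQ games \cite{basar}. The
equilibria constructed here use no memory. To our knowledge, neither the
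characterization below nor the solvability of the Student case has appeared before.

\medskip\noindent\textbf{Contributions:}
\begin{enumerate}
\item We construct LQ games that have multiple NE whenever the regularized response
to a given quadratic cost has a non-affine mean (Theorem~\ref{thm:test}). Three
agents suffice in general, and two suffice for even regularizers.
\item For two-dimensional controls and any $\tau>0$, we show that relative entropy
is, up to scale, the only $f$-divergence or R\'enyi divergence of order in
$(0,\infty)$ from the standard normal prior that avoids this. Under relative
entropy, only Gaussian prior densities avoid it. Under the squared Hellinger and
Bhattacharyya distances, no prior density does (Theorem~\ref{thm:main}). For the
squared Hellinger distance we also give a sharp threshold in a scalar one-step game
(Theorem~\ref{thm:hell}).
\item We extend the uniqueness and stagewise contraction results of \cite{zaman} to
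Tsallis relative entropy of order $1+2/\nu$ with a Student prior
(Theorem~\ref{thm:student}). For $\nu>2$ it suffices that \eqref{eq:source} hold with
$\tau(1-4/\nu^2)$ in place of $\tau$. Among continuous positive densities, only
affine images of this prior can admit a threshold that is uniform over large control
weights (Theorem~\ref{thm:converse}).
\end{enumerate}

\noindent\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm,
$\|v\|_M^2=v^\top Mv$, and $[N]=\{1,\dots,N\}$. The set $\Ps$ of probability
measures on $\RR^p$ carries the weak topology, and $\Ps_2$ consists of those with a
finite second moment. The image of $\pi$ under $u\mapsto-u$ is $\check\pi$, the point
mass at $a$ is $\delta_a$, and $\varphi$ is the density of $\Ns(0,I)$. A function is
\emph{quadratic} if it is a polynomial of degree at most two. Constants $C$ may
change from line to line.

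\section{Problem Formulation}
Agents $i\in[N]$ independently draw controls $u^i_t\in\RR^p$ from policies
$\pi^i_t(\cdot|x_t)$, and
\[
x_{t+1}=A_tx_t+\sum_{i=1}^NB^i_tu^i_t+\omega_t,\qquad 0\le t\le T-1,
\]
with independent noises $\omega_t\sim\Ns(0,\Sigma)$. Given $Q^i_t\succeq0$,
$R^i_t\succ0$ and $\tau>0$, the cost-to-go of agent $i$ is
\[
J^i_t(x)=\EE\Big[\sum_{s=t}^{T-1}\Big(\|x_s\|^2_{Q^i_s}+\|u^i_s\|^2_{R^i_s}
+\tau\,\Omega\big(\pi^i_s(\cdot|x_s)\big)\Big)+\|x_T\|^2_{Q^i_T}\;\Big|\;x_t=x\Big].
\]
This is the model of \cite{zaman}, with relative entropy replaced by a general
$\Omega$.

\begin{definition}
A (feedback) NE is a profile of Borel Markov policies with finite costs such that,
for all $i,t,x$, no unilateral deviation of agent $i$, with or without memory,
lowers $J^i_t(x)$.
\end{definition}

Such a profile is also a NE in the sense of \cite{zaman}, so our multiplicity
results hold for that notion too. Our uniqueness results concern feedback NE.

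\begin{definition}\label{def:reg}
A \emph{regularizer} is a lower semicontinuous map $\Omega:\Ps\to[0,\infty]$ such
that
\[
\inf\Big\{\int|u-v|^2d\pi(u):\Omega(\pi)<\infty\Big\}=0
\]
for all $v$ in a set $U$ of positive Lebesgue measure. It is \emph{even} if
$\Omega(\frac{\pi+\check\pi}2)\le\Omega(\pi)=\Omega(\check\pi)$ for all $\pi$.
\end{definition}

A \emph{prior} is a measure $\mu\in\Ps$ with a Lebesgue density. Let
$\pi=r\mu+\pi^\perp$ be the Lebesgue decomposition. Let $f:(0,\infty)\to\RR$ be convex
and not affine, with $f(1)=0$. Put $f(0)=f(0+)$ and
$f'(\infty)=\lim_{r\to\infty}f(r)/r$. The $f$-divergence and the R\'enyi divergence
of order $\alpha\in(0,\infty)\setminus\{1\}$ are
\[
D_f(\pi\|\mu)=\int f(r)\,d\mu+f'(\infty)\,\pi^\perp(\RR^p),\qquad
D^{\rm R}_\alpha(\pi\|\mu)=\frac1{\alpha-1}\log\int r^\alpha d\mu,
\]
where $D^{\rm R}_\alpha=\infty$ if $\alpha>1$ and $\pi^\perp\ne0$. We assume no
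smoothness of $f$. When $f(0)=\infty$ we require $\mu\in\Ps_2$.

Relative entropy is $f=r\log r$, the squared Hellinger distance is
$f=(\sqrt r-1)^2$, and the Bhattacharyya distance is $\frac12D^{\rm R}_{1/2}$. Each
$D_f$ is convex and lower semicontinuous \cite{liero}, and each $D^{\rm R}_\alpha$ is
a continuous increasing function of some $D_f$. They are regularizers with
$U=\operatorname{supp}\mu$. To see this, condition $\mu$ on a small ball, and mix in a
small multiple of $\mu$ if $f(0)=\infty$. They are even if $\check\mu=\mu$.

We use the following selection theorem \cite[Corollary~1]{brown}. Let $Y$ be a
$\sigma$-compact subset of a Polish space. Suppose a real Borel function on
$\RR^n\times Y$ is lower semicontinuous in its second argument and attains its minimum
in that argument. Then it has a minimizer that is Borel in the first argument. The
set $\{\pi\in\Ps_2:\Omega(\pi)<\infty\}$ is $\sigma$-compact, since the sublevel sets
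of $\int|u|^2d\pi+\Omega(\pi)$ are compact.

\section{Multiplicity of Nash Equilibria}
In this section we reduce multiplicity to a property of one static problem. For
$M\succ0$, define the \emph{envelope}
\begin{equation}\label{eq:env}
d_M(a)=\min_{\pi\in\Ps}\ \int\|u-a\|_M^2\,d\pi(u)+\tau\Omega(\pi),\qquad a\in\RR^p.
\end{equation}

\begin{lemma}\label{lem:env}
Problem \eqref{eq:env} has a minimizer $\pi_a$ that is Borel in $a$, and
$d_M(a)+\int|u|^2d\pi_a\le C(1+|a|^2)$. Let $m(a)$ be the mean of $\pi_a$. The
function $\|a\|_M^2-d_M(a)$ is convex and has $2Mm(a)$ as a subgradient at $a$. If $m$
is affine almost everywhere, then $d_M$ is quadratic. If $d_M$ is quadratic, then
every minimizer at every $a$ has mean $a-\frac12M^{-1}\nabla d_M(a)$.
\end{lemma}
\begin{proof}
The objective is lower semicontinuous with compact sublevel sets, so a Borel
minimizer exists. Comparison with one fixed $\pi\in\Ps_2$ of finite $\Omega$ gives the
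growth bound. Next,
\[
\|a\|_M^2-d_M(a)=\max_{\pi\in\Ps_2}\Big\{2a^\top M\!\int u\,d\pi-\int\|u\|_M^2d\pi-\tau\Omega(\pi)\Big\}
\]
is a finite maximum of affine functions of $a$, and each maximizer supplies a
subgradient. A finite convex function is locally Lipschitz, so its almost everywhere
gradient determines it up to a constant. The last two claims follow.
\end{proof}

We now define games $\Gs_N(M)$ for $N\in\{2,3\}$ and $M\succ I$. They depend on
neither $\Omega$ nor $\tau$. Agents are indexed modulo $N$, and
$\bu=(u^1,\dots,u^N)$. Let $(\sigma_k,L_k\bu)$, $k\in[2N]$, enumerate the pairs
\begin{align*}
N=2:&\quad \big(e_1e_2,\ e_1u^1+e_2u^2\big), && e_1,e_2\in\{\pm1\},\\
N=3:&\quad \big(e,\ e(u^j-u^{j+1})\big), && e\in\{\pm1\},\ j\in[3].
\end{align*}
The horizon is $T=2N+1$. The state consists of blocks $y^{ik},z^{ik}\in\RR^p$ for
$i\in[N]$ and $k\in[2N]$. Write $(y,z)=(y_0^{11},z_0^{11})$. Apart from noise, the
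dynamics are
\begin{align*}
t=0:&\quad y^{ik}_1=y+L_k\bu_0, && z^{ik}_1=\sigma_kz &&\text{for all } i,k,\\
t=k\ge1:&\quad y^{ik}_{k+1}=y^{ik}_k-u^i_k, && z^{ik}_{k+1}=z^{ik}_k+u^{i+1}_k &&\text{for all } i,
\end{align*}
and the other blocks are unchanged at time $k$. At every step, $y^{ik}$ and $z^{ik}$
receive independent $\Ns(0,I/k)$ noises, so $\Sigma\succ0$. The control weights are
$R^i_t=R:=M-I$. There is no running state cost, and the terminal cost of agent $i$ is
$\sum_k(|y_T^{ik}|^2+|z_T^{ik}|^2)$.

\begin{theorem}\label{thm:test}
Let $\Omega$ be a regularizer, and let $\tau>0$ and $M\succ I$ be such that $d_M$ is
not quadratic.
\begin{enumerate}
\item[(a)] The game $\Gs_3(M)$ has two NE whose policies at time $0$ differ at every
state of a nonempty open set $X$.
\item[(b)] If $\Omega$ is even, then $\Gs_2(M)$ has three NE that differ pairwise in
this sense. One of them costs each agent more than the other two on $X$, by an
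amount that is unbounded on $X$.
\end{enumerate}
In both cases, for almost every $(y,z)$, the set $X$ contains all initial states with
blocks $(y,\lambda z)$ and $\lambda$ sufficiently large.
\end{theorem}
\begin{proof}
\emph{Step 1: times $k\ge1$.} Let agent $i$ play $\pi_{M^{-1}v}$ at time $k$, where
$v=y^{ik}_k$. Its control at that time changes only $y^{ik}$ and $z^{i-1,k}$. No later
policy reads these blocks, and only the first enters its own cost. Moreover,
\[
|v-u|^2+\|u\|_R^2=\|u-M^{-1}v\|_M^2+v^\top(I-M^{-1})v.
\]
Hence these policies are mutual best responses from every state at every time
$k\ge1$. It remains to find equilibria of the game at time $0$ with this
continuation.

\emph{Step 2: the game at time $0$.} Put
\[
V(v)=d_M(M^{-1}v)+v^\top(I-M^{-1})v+\int|u|^2d\pi_{M^{-1}v}\ \ge0.
\]
With $\xi\sim\Ns(0,I)$, let $\bar V(v)=\EE V(v+\xi)$ and
$\bar m(v)=\EE\,m(M^{-1}(v+\xi))$. These Gaussian convolutions are real analytic. By
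Lemma~\ref{lem:env} they grow at most quadratically and linearly, respectively.
Define
\[
F_y(\bu)=\sum_k\bar V(y+L_k\bu)\ge0,\qquad H_y(\bu)=\sum_k\sigma_k\,\bar m(y+L_k\bu).
\]
Given $\bu_0$, each block $y^{jk}_k$ has law $\Ns(y+L_k\bu_0,I)$, because it has
received $k$ noises of covariance $I/k$. Also $z^{ik}_T$ equals
$\sigma_kz+u^{i+1}_k$ plus independent noise. Thus, if the controls at time $0$ have
law $\bpi=\pi^1\otimes\dots\otimes\pi^N$, then
\begin{equation}\label{eq:cost0}
J^i_0=\Gamma(\pi^i)+\int(F_y+2z^\top H_y)\,d\bpi+c_0(z),\qquad
\Gamma(\pi):=\int\|u\|_R^2d\pi+\tau\Omega(\pi),
\end{equation}
where $c_0(z)$ is $2N|z|^2$ plus a constant. This is a potential game
\cite{monderer} with potential
\[
\Phi(\bpi)=\sum_i\Gamma(\pi^i)+\int(F_y+2z^\top H_y)\,d\bpi .
\]
The function $\frac12\sum_i\|u^i\|_R^2+F_y+2z^\top H_y$ is continuous and bounded
below. So $\Phi$ is lower semicontinuous with compact sublevel sets, and has a
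minimizer $\bpi^*$ that is Borel in $(y,z)$. Every minimizer is an equilibrium of
\eqref{eq:cost0}.

\emph{Step 3: symmetry.} Call a \emph{flip} the sign change of one control if $N=2$,
and the exchange of two controls if $N=3$. A flip preserves $F_y$ and
$\sum_i\Gamma(\pi^i)$, and reverses the sign of $H_y$. Hence $\Phi$ is invariant under
\[
\Theta(\pi^1,\pi^2)=(\check\pi^1,\check\pi^2)\quad(N=2),\qquad
\Theta(\pi^1,\pi^2,\pi^3)=(\pi^2,\pi^3,\pi^1)\quad(N=3).
\]
A product measure fixed by $\Theta$ is fixed by every flip. For such a measure
$\int H_y\,d\bpi=0$, and so $\Phi(\bpi)\ge0$. Therefore $\bpi^*$ and $\Theta\bpi^*$ are
distinct equilibria on
\[
X=\{x_0:\min\Phi<0\}.
\]
This set is open, since $\Phi(\bpi)$ is continuous in $(y,z)$ for each $\bpi$ of
finite cost.

\emph{Step 4: $X$ is nonempty.} Gaussian convolution fixes affine functions and is
injective on tempered distributions. By Lemma~\ref{lem:env}, $\bar m$ is therefore not
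affine. As it grows at most linearly, it is not quadratic either. For $v\in\RR^p$ and
$h\to0$,
\begin{align*}
H_y(hv,hv)&=4h^2\partial_v^2\bar m(y)+O(h^4)&&(N=2),\\
H_y(hv,0,-hv)&=-2h^3\partial_v^3\bar m(y)+O(h^5)&&(N=3).
\end{align*}
So the analytic function $(y,z,\bu)\mapsto z^\top H_y(\bu)$ is not identically zero,
and its zero set is Lebesgue null. For almost every $(y,z)$ it is thus nonzero at some
$\bu\in U^N$. Approximating this point as in Definition~\ref{def:reg}, and using the
linear growth of $H_y$, we get a profile $\bpi$ of finite cost with
$\int z^\top H_y\,d\bpi\ne0$. After a flip if necessary, the integral is negative. On
replacing $z$ by $\lambda z$, we obtain $\min\Phi\le\Phi(\bpi)\to-\infty$ as
$\lambda\to\infty$. This proves (a) and the last assertion.

\emph{Step 5: the third NE.} Let $N=2$, and take a Borel minimizer of $\Phi$ over the
closed set of pairs with $\check\pi^i=\pi^i$. Against an opponent with a symmetric law,
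the term in $H_y$ vanishes, and symmetrizing a deviation does not increase the other
terms. So this pair is an equilibrium. It costs each agent at least $c_0(z)$, whereas
$\bpi^*$ and $\Theta\bpi^*$ cost each agent at most $c_0(z)+\min\Phi$. With Step~4,
this proves (b).
\end{proof}

The construction also affects the simultaneous best response iteration, which is the
inner loop of \cite[Algorithm~1]{zaman}. Let $N=2$, $x_0\in X$ and
$\bpi^*=(\pi^1,\pi^2)$. The profiles $(\pi^1,\check\pi^2)$ and $(\check\pi^1,\pi^2)$ are
best responses to each other, so the iteration admits a cycle of length two. At both
profiles $\Phi\ge|\min\Phi|$, so each agent could gain at least $2|\min\Phi|$ by
deviating.

\section{Characterization of Divergences \& Priors}
We now determine when $d_M$ is quadratic. Throughout, $\tau>0$ is arbitrary. We start
with divergences that make it cheap to move mass far from the prior.

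\begin{lemma}\label{lem:weak}
Let $\mu$ be a prior and $M\succ0$. Suppose $\Omega=D_f(\cdot\|\mu)$ with
$f'(\infty)<\infty$, or $\Omega=D^{\rm R}_\alpha(\cdot\|\mu)$ with $\alpha<1$. Then
$d_M$ is not quadratic.
\end{lemma}
\begin{proof}
Let $\mu_0=\mu$ if $\mu\in\Ps_2$. Otherwise let $\mu_0$ be $\mu$ conditioned on a ball
of positive mass. For $\eta\in(0,1)$, the divergence of $\eta\mu_0+(1-\eta)\delta_a$ is
finite and independent of $a$. Since $\eta$ is arbitrary, $0\le d_M(a)=o(|a|^2)$. So if
$d_M$ is quadratic, it is constant. Suppose it is, and let $B$ be the ball of radius
$|a|/2$ around $a$. As $|a|\to\infty$, we have $\mu(B)\to0$, and $\pi_a(B)\to1$ by
Markov's inequality.

In the R\'enyi case, H\"older's inequality gives
$\int r^\alpha d\mu\le\mu(B)^{1-\alpha}+\pi_a(B^c)^\alpha\to0$. Then
$d_M(a)\to\infty$, a contradiction.

In the other case let $\Delta=f(0)+f'(\infty)$, which is positive since $f$ is not
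affine. Jensen's inequality gives
\[
D_f(\pi_a\|\mu)\ge\mu(B)f\Big(\frac{\pi_a(B)}{\mu(B)}\Big)
+\mu(B^c)f\Big(\frac{\pi_a(B^c)}{\mu(B^c)}\Big)\longrightarrow\Delta,
\]
with the convention $0f(t/0)=tf'(\infty)$. Hence $\Delta<\infty$ and
$d_M\ge\tau\Delta$. Now take $a\in\operatorname{supp}\mu$, and a ball $B'$ around $a$
of radius $\rho$ with $\|M\|\rho^2<\tau\Delta$. The measure
$\mu|_{B'}+(1-\mu(B'))\delta_a$ shows that
\[
d_M(a)\le\mu(B')\|M\|\rho^2+(1-\mu(B'))\tau\Delta<\tau\Delta,
\]
again a contradiction.
\end{proof}

Growth estimates are not suited to the remaining $f$, which may agree with $r\log r$
outside a short interval. We use instead a partial differential equation that comes
from the symmetry of the cost.

\begin{lemma}\label{lem:rigid}
Let $p\ge2$, $\mu=\Ns(0,I)$, and $\Omega=D_f(\cdot\|\mu)$ with $f'(\infty)=\infty$. Let
$M\succ0$ be diagonal with $M_{11}\ne M_{22}$. If $d_M$ is quadratic, then $D_f$ is a
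positive multiple of relative entropy.
\end{lemma}
\begin{proof}
The envelope is even in each coordinate. By Lemma~\ref{lem:env}, there are constants
$b_j$ such that every minimizer at $a$ has mean $\nabla S(a)$, where
$S(a)=\frac12\sum_jb_ja_j^2$.

Let $g$ be the right derivative of the finite convex function
$f^*(t)=\sup_{r\ge0}(rt-f(r))$. Then $g$ is nonnegative and nondecreasing, and $g(t)$
minimizes $r\mapsto f(r)-tr$. Since $f$ is finite on $(0,\infty)$, we have
$g(-\infty)=0$ and $g(\infty)=\infty$. Write
$q(v)=\|v\|_M^2/\tau=\sum_j\epsilon_jv_j^2$. For a fixed $\ell\in\RR$, set
\[
h(v)=g(\ell-q(v)),\qquad w(a)=\int h(v)\varphi(v+a)\,dv .
\]
The function $h$ is bounded and vanishes at infinity. So $w$ is real analytic and
vanishes at infinity. Take $\ell$ large enough that $w(0)>1$.

\emph{Step 1: Cauchy data.} If $w(a)=1$, then $r(u)=h(u-a)$ is a probability density
with respect to $\mu$, and it minimizes $f(r)+(q(u-a)-\ell)r$ pointwise. Hence it
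solves \eqref{eq:env}. Its mean is $-\nabla w(a)$, because
$\nabla\varphi(u)=-u\varphi(u)$. Thus
\begin{equation}\label{eq:cauchy}
w(a)=1\quad\Longrightarrow\quad\nabla w(a)=-\nabla S(a).
\end{equation}
By continuity, $w(a^0)=1$ at some $a^0$ with positive coordinates. On each line
parallel to the $j$th axis, $h$ is a superposition of indicators of intervals
$[-\rho,\rho]$. For $t,\rho>0$ we have
$\frac{d}{dt}\int_{-\rho}^{\rho}e^{-(v+t)^2/2}dv<0$. Hence $\partial_jw(a^0)<0$, and so
$b_j>0$ for all $j$. Near $a^0$, the set $\{w=1\}$ is a connected analytic hypersurface
$Z$. By \eqref{eq:cauchy}, $S$ has a constant value $S_0$ on $Z$.

\emph{Step 2: the equation.} The flow of the vector field
$\epsilon_2v_2\partial_{v_1}-\epsilon_1v_1\partial_{v_2}$ preserves $q$ and Lebesgue
measure. Differentiating $\varphi(v+a)$ along this flow under the integral, and writing
$u=v+a$, gives
\[
0=\int h(v)\big[(\epsilon_2-\epsilon_1)u_1u_2-\epsilon_2a_2u_1+\epsilon_1a_1u_2\big]\varphi(u)\,dv .
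\]
That is,
\[
\Ls w:=(\epsilon_2-\epsilon_1)\,\partial_1\partial_2w+\epsilon_2a_2\,\partial_1w-\epsilon_1a_1\,\partial_2w=0 .
\]

\emph{Step 3: the solution.} Define $\psi$ by
\[
\psi(S_0)=1,\qquad\psi'(t)=-e^{-\gamma(t-S_0)},\qquad
\gamma=\frac{\epsilon_2b_1-\epsilon_1b_2}{(\epsilon_2-\epsilon_1)b_1b_2}.
\]
Then $\Ls(\psi\circ S)=(\epsilon_2-\epsilon_1)b_1b_2a_1a_2\,(\psi''+\gamma\psi')(S)=0$.
So the analytic function $E=w-\psi\circ S$ satisfies $\Ls E=0$. By \eqref{eq:cauchy}, it
vanishes on $Z$ together with its gradient. If $E\not\equiv0$, then near $a^0$ we can
write $E=(S-S_0)^k\chi$, where $k\ge2$ and $\chi$ is analytic and not identically zero
on $Z$. But then the restriction of $(S-S_0)^{2-k}\Ls E$ to $Z$ is
\[
k(k-1)(\epsilon_2-\epsilon_1)b_1b_2a_1a_2\,\chi\not\equiv0,
\]
a contradiction. Hence $w=\psi\circ S$ on $\RR^p$. Since $w$ vanishes at infinity,
$\int_0^\infty e^{-\gamma t}dt=1$. Thus $\gamma=1$ and $w=e^{S_0-S}$.

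\emph{Step 4: recovering $f$.} We have $w=h*\varphi$ and $h\ge0$, so $h$ is integrable.
Its Fourier transform is a positive multiple of
$\exp(-\frac12\sum_j(b_j^{-1}-1)\xi_j^2)$. The Riemann--Lebesgue lemma gives $b_j<1$, and
\[
h(v)=C\exp\Big(-\sum_j\frac{b_jv_j^2}{2(1-b_j)}\Big)\quad\text{almost everywhere}.
\]
Since $h$ is a function of $q$, the exponent is $-\theta q(v)$ with
$\theta=b_1/(2\epsilon_1(1-b_1))$. So $g(t)e^{-\theta t}$ is a positive constant for
almost every $t<\ell$. The number $\theta$ does not depend on $\ell$, which is
arbitrarily large. By monotonicity, $g(t)=Ce^{\theta t}$ on $\RR$. Inverting, $f'(r)$
equals $\theta^{-1}\log r$ plus a constant, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:renyi}
If $\mu=\Ns(0,I)$, $M\succ0$ and $\Omega=D^{\rm R}_\alpha(\cdot\|\mu)$ with $\alpha>1$,
then $d_M$ is not quadratic.
\end{lemma}
\begin{proof}
Let $Me=\lambda e$ with $|e|=1$, and put $\beta=\lambda/(\lambda+\tau/2)$. Then
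\begin{equation}\label{eq:square}
\lambda(b-t)^2+\tfrac\tau2b^2=\tfrac\tau2\beta t^2+(\lambda+\tfrac\tau2)(b-\beta t)^2,
\qquad\tfrac\tau2\beta<\lambda .
\end{equation}
Let $t$ be large, and condition $\mu$ on the ball $B$ of radius $1/t$ around $\beta te$.
The divergence is $-\log\mu(B)\le\beta^2t^2/2+p\log t+C$. Hence
\begin{equation}\label{eq:upper}
d_M(te)\le\tfrac\tau2\beta t^2+C\log t .
\end{equation}
Now let $D$ be the divergence of $\pi_{te}$ and $b=e^\top m(te)$, so that
$d_M(te)\ge\lambda(b-t)^2+\tau D$. By \eqref{eq:upper}, $b>1$ for large $t$. Define
$\rho$ by $\rho e^{\rho^2/2}=e^D$, and note that $\rho\ge1/2$. Put $\theta=1-1/\alpha$.
For $y\ge0$, H\"older's inequality and the Gaussian tail bound give
\[
\pi_{te}(e^\top u\ge\rho+y)\le\big(e^D\mu(e^\top u\ge\rho+y)\big)^\theta\le e^{-\theta\rho y}.
\]
Thus $b\le\rho+1/(\theta\rho)$, which implies $b^2/2+\log b\le D+C$. By
\eqref{eq:square},
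\[
d_M(te)-\tfrac\tau2\beta t^2\ge\inf_{b>1}\big\{\lambda(b-\beta t)^2+\tau\log b\big\}-C\longrightarrow\infty .
\]
No polynomial in $t$ tends to infinity while being $O(\log t)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $p=2$ and $M_0=\operatorname{diag}(2,3)$. The following hold for every $\tau>0$.
\begin{enumerate}
\item[(a)] Under an $f$-divergence from $\Ns(0,I)$, the game $\Gs_2(M_0)$ has a unique NE
if the divergence is a positive multiple of relative entropy, and at least three NE
otherwise.
\item[(b)] Under a R\'enyi divergence from $\Ns(0,I)$ of order
$\alpha\in(0,\infty)\setminus\{1\}$, the game $\Gs_2(M_0)$ has at least three NE.
\item[(c)] Under relative entropy to a prior $\mu$, the game $\Gs_3(M_0)$ has a unique NE
if and only if $\mu$ is Gaussian.
\item[(d)] Under the squared Hellinger, total variation or Bhattacharyya distance from
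any prior, the game $\Gs_3(M_0)$ has at least two NE.
\end{enumerate}
In each case of multiplicity, the NE differ on a nonempty open set of initial states.
\end{theorem}
\begin{proof}
The multiplicity claims in (a), (b) and (d) follow from Theorem~\ref{thm:test} and
Lemmas~\ref{lem:weak}--\ref{lem:renyi}. For (c), the Gibbs variational formula gives
\[
d_M(a)=\|a\|_M^2-\tau\log\int e^{2a^\top Mu/\tau}\,e^{-\|u\|_M^2/\tau}\,d\mu(u).
\]
If this is quadratic, then $e^{-\|u\|_M^2/\tau}\mu$ is a multiple of a Gaussian measure,
by uniqueness of Laplace transforms. The density of $\mu$ is then the exponential of a
quadratic, so $\mu$ is Gaussian. For every other prior, Theorem~\ref{thm:test} applies.

It remains to prove uniqueness under relative entropy to a Gaussian prior. Here
\eqref{eq:env} has a unique minimizer, which is Gaussian with affine mean and constant
covariance. By backward induction, every NE uses the policies of Step~1 in the proof of
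Theorem~\ref{thm:test}. Then $H_y\equiv0$ and $F_y$ is a convex quadratic. Each best
response in \eqref{eq:cost0} is Gaussian, with a covariance that does not depend on the
opponents. On such profiles $\Phi$ is a strictly convex quadratic function of the means.
The equilibria are its stationary points, and there is exactly one.
\end{proof}

Part (a) covers the $\chi^2$, Jensen--Shannon and reverse relative entropy divergences,
as well as arbitrarily small perturbations of $r\log r$. Since the game is fixed and
$\tau$ is arbitrary, $\delta$-augmentation cannot restore uniqueness for any of them. The
cross-entropy $-\int\log\varphi\,d\pi$, also mentioned in \cite{zaman}, is not an
$f$-divergence and merely adds $\tau I/2$ to each $R^i_t$.

\subsection{A sharp threshold for Hellinger regularization}
The set $X$ has positive probability under any nondegenerate Gaussian initial law, but
our proof does not bound its distance from the origin. For the squared Hellinger
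distance we can say more, already in a one-step scalar game. For $\rho\in(0,1)$,
consider
\begin{equation}\label{eq:scalar}
x_1=x-u^1-u^2+\omega,\qquad
J^i=\EE\big[\rho x_1^2+(1-\rho)(u^i)^2\big]+\tau\Omega(\pi^i),\qquad i=1,2.
\end{equation}
Against an opponent with mean $b$, an agent solves \eqref{eq:env} with $M=1$ and
$a=\rho(x-b)$. Without regularization, or with relative entropy, $m$ has slope at most
one, and the NE is unique for every $\rho$.

\begin{theorem}\label{thm:hell}
Let $\Omega$ be the squared Hellinger distance from $\Ns(0,1)$. If $\rho\le1/4$, then
\eqref{eq:scalar} has a unique NE for every $\tau>0$. If $\rho>1/4$, then for all
sufficiently large $\tau$ it has at least three equilibria at each $x$ in a nonempty
open subinterval of $(-12\sqrt\tau,12\sqrt\tau)$.
\end{theorem}
\begin{proof}
Here $\Omega(\pi)=2-2\int\sqrt r\,d\mu$. Put $v=u-a$ and $W=v^2+\eta$ with $\eta>0$. Over
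all finite positive measures, $\int W\,d\pi-2\tau\int\sqrt r\,d\mu$ is minimized only by
$r=\tau^2/W^2$ and $\pi^\perp=0$. The mass of this measure decreases from $\infty$ to $0$
as $\eta$ increases. So it equals one for a unique $\eta(a)$, which is smooth in $a$, and
this gives the unique solution of \eqref{eq:env}. We have
$\partial_ar=4(v-\eta'/2)\,r/W$ and $\int\partial_ar\,d\mu=0$. Thus $\eta'/2$ is the
average of $v$ with weight $(r/W)\mu$, and
\[
0<m'(a)=4\int(v-\eta'/2)^2\frac rW\,d\mu\le4\int\frac{v^2}{W}\,r\,d\mu<4 .
\]
Also $|m(a)-a|^2\le d_1(a)\le2\tau$.

Let $\Psi(b)=m(\rho(x-b))$. Equilibria at $x$ correspond to zeros of
$\Psi(\Psi(b))-b$, which equals $(\rho^2-1)b+O(1)$. If $\rho\le1/4$, this function is
strictly decreasing and has exactly one zero.

Now let $\rho>1/4$. For $t>1$ we claim that
\[
\lim_{\tau\to\infty}\frac{d_1(t\sqrt\tau)}\tau=\min_{0\le\theta\le1}\big(\theta t^2+2-2\sqrt\theta\big)=2-t^{-2}.
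\]
The measures $\theta\mu+(1-\theta)\delta_a$ give the upper bound. For the lower bound, let
$B=[-\tau^{1/4},\tau^{1/4}]$ and $\theta=\pi(B)$. Then
$\int(u-t\sqrt\tau)^2d\pi\ge\tau\theta(t-\tau^{-1/4})^2$ for $\tau\ge1$, and
$\int\sqrt r\,d\mu\le\sqrt\theta+\sqrt{\mu(B^c)}$ by the Cauchy--Schwarz inequality. This
proves the claim.

Derivatives of convex functions converge wherever the limit is differentiable. So
Lemma~\ref{lem:env} gives $m(t\sqrt\tau)/\sqrt\tau\to t-t^{-3}$ for $t>1$. The slope of
this limit tends to $4$ as $t\downarrow1$. By the mean value theorem, for large $\tau$ we
have $\rho m'(a)>1$ on an open subinterval of $(\sqrt\tau,2\sqrt\tau)$. As $a$ ranges over
it, $x=a/\rho+m(a)$ ranges over an open interval with $|x|<12\sqrt\tau$. At such an $x$,
the function $\Psi(\Psi(b))-b$ has a zero of positive slope at $b=m(a)$. It tends to
$\mp\infty$ as $b\to\pm\infty$, so it has a further zero on each side.
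\end{proof}

Thus strong Hellinger regularization makes the best response up to four times as
sensitive as it is with no regularization at all.

\section{Tsallis Regularization with Student Priors}\label{sec:student}
Theorem~\ref{thm:main} might suggest that relative entropy with a Gaussian prior is the
only pair that works. In this section we construct others. Fix $\nu>0$, and put $s=\nu/2$
and $\alpha=1+2/\nu$. Let $\mu_\nu$ be the Student distribution on $\RR^p$, with density
proportional to $(\nu+|u|^2)^{-(\nu+p)/2}$. The Tsallis relative entropy of order $\alpha$
to a prior $\mu$ is the $f$-divergence
\begin{equation}\label{eq:tsallis}
\Omega(\pi)=s\Big(\int r^\alpha d\mu-1\Big),
\end{equation}
which is infinite unless $\pi=r\mu$. For $\nu=2$ it is the $\chi^2$ divergence. By
pointwise minimization and strict convexity, the unique solution of \eqref{eq:env} is
$r_c\mu$, where
\begin{equation}\label{eq:rc}
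r_c(u)=\bigg(\frac{(c-\|u-a\|_M^2)_+}{\tau(s+1)}\bigg)^{s}
\end{equation}
and $c>0$ is fixed by $\int r_c\,d\mu=1$.

In general $c$ has no closed form. For $\mu=\mu_\nu$ it turns out to be quadratic in $a$.
The computation is in the spirit of Dirichlet's formula for the potential of an
ellipsoid. The same pairing of exponents occurs for the fractional Laplacian, in Getoor's
solution \cite{getoor} and the Poisson kernel of \cite{caffarelli}. With
$\zeta_0=\alpha\tau/2$, define for $\zeta>0$
\[
\varrho(\zeta)=\frac{s\,\zeta^{s-1}}{\zeta_0^{s}\sqrt{\det(I+M/\zeta)}},\qquad
b_\zeta=(M+\zeta I)^{-1}Ma,\qquad c_a(\zeta)=\nu\zeta+\zeta\,a^\top b_\zeta .
\]
Let $\lambda$ solve $\int_0^\lambda\varrho\,d\zeta=1$. It does not depend on $a$.

\begin{lemma}\label{lem:student}
For $\mu=\mu_\nu$, the normalizing constant in \eqref{eq:rc} is $c=c_a(\lambda)$, and
\begin{align}
m(a)&=GMa,\qquad G:=\int_0^\lambda(M+\zeta I)^{-1}\varrho(\zeta)\,d\zeta,\label{eq:mean}\\
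\int uu^\top d\pi_a&=\int_0^\lambda\Big[b_\zeta b_\zeta^\top
+\tfrac12\big(c_a(\lambda)-c_a(\zeta)\big)(M+\zeta I)^{-1}\Big]\varrho(\zeta)\,d\zeta,\label{eq:second}\\
d_M(a)&=d_M(0)+a^\top(M-MGM)a.\label{eq:dstud}
\end{align}
If $M\succeq r_0I$ with $r_0>0$, then
\begin{equation}\label{eq:kappa}
\|G\|\le\kappa_\nu(\tau):=\int_0^1\frac{dv}{r_0+\zeta_0v^{1/s}} .
\end{equation}
\end{lemma}
\begin{proof}
We take Laplace transforms in $c$. For every $k>0$,
\begin{align*}
\int_0^\infty e^{-kc}r_c(u)\,dc&=\frac{\Gamma(s+1)}{(\nu\zeta_0)^sk^{s+1}}\,e^{-k\|u-a\|_M^2},\\
\mu_\nu&=\int_0^\infty\Ns\Big(0,\frac I{2k\zeta}\Big)\frac{(k\nu)^s}{\Gamma(s)}\zeta^{s-1}e^{-k\nu\zeta}\,d\zeta,\\
e^{-k\|u-a\|_M^2}\,\Ns\Big(0,\frac I{2k\zeta}\Big)&=
\frac{e^{-k\zeta a^\top b_\zeta}}{\sqrt{\det(I+M/\zeta)}}\;\Ns\Big(b_\zeta,\frac{(M+\zeta I)^{-1}}{2k}\Big).
\end{align*}
Here $\Gamma$ is Euler's function. The second identity is the usual Gaussian mixture
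representation of $\mu_\nu$, and the third is completion of squares. Combining them, we
get the identity of measures
\[
\int_0^\infty e^{-kc}\,r_c\mu_\nu\,dc=\int_0^\infty\frac{e^{-kc_a(\zeta)}}k\,
\Ns\Big(b_\zeta,\frac{(M+\zeta I)^{-1}}{2k}\Big)\varrho(\zeta)\,d\zeta .
\]
Integrate $1$, $u$ and $uu^\top$ against both sides. All integrals converge absolutely.
The functions $e^{-kc_a}/k$ and $e^{-kc_a}/k^2$ are the transforms of
$\mathbf 1\{c\ge c_a\}$ and $(c-c_a)_+$, and $c_a(\zeta)$ increases strictly from $0$ to
$\infty$. Uniqueness of Laplace transforms and continuity in $c$ give, for all $c>0$,
\[
\int(1,u,uu^\top)\,r_c\,d\mu_\nu=\int_{\{c_a(\zeta)\le c\}}
\Big(1,\ b_\zeta,\ b_\zeta b_\zeta^\top+\tfrac12(c-c_a(\zeta))(M+\zeta I)^{-1}\Big)\varrho\,d\zeta .
\]
The first component equals one exactly at $c=c_a(\lambda)$. The other two then give
\eqref{eq:mean} and \eqref{eq:second}, and Lemma~\ref{lem:env} gives \eqref{eq:dstud}.

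Finally, $\int_0^\zeta\varrho\le(\zeta/\zeta_0)^s$. So the law with density $\varrho$ on
$[0,\lambda]$ stochastically dominates that of $\zeta_0v^{1/s}$, with $v$ uniform on
$[0,1]$. Since $\|(M+\zeta I)^{-1}\|\le1/(r_0+\zeta)$, we obtain \eqref{eq:kappa}.
\end{proof}

Under relative entropy, $G=(M+\frac\tau2I)^{-1}$. Formula \eqref{eq:mean} replaces this
resolvent by an average of resolvents, which is enough for dynamic programming. For a
given LQ game, let $\gamma_B=\max_{i,t}\|B^i_t\|$, and let $r_0>0$ satisfy
$R^i_t\succeq r_0I$ for all $i,t$.

\begin{theorem}\label{thm:student}
Regularize any LQ game by \eqref{eq:tsallis} with $\mu=\mu_\nu$. There is a $\tau_0$,
which depends on the matrices $R^i_t$ only through $r_0$, such that the following hold for
$\tau\ge\tau_0$.
\begin{enumerate}
\item[(a)] The NE is unique. Its values are $J^i_t(x)=x^\top P^i_tx+q^i_t$ with
$P^i_t\succeq0$, and its policies have compact support and linear means $K^i_tx$.
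\item[(b)] At each time $t$, given the equilibrium continuation, the means of the
simultaneous best response iterates converge to the NE means, with contraction factor
\begin{equation}\label{eq:theta}
\theta_t:=(N-1)\,\gamma_B^2\,\kappa_\nu(\tau)\max_i\|P^i_{t+1}\|<1 .
\end{equation}
\end{enumerate}
The same conclusions hold for any $\tau>0$ for which \eqref{eq:theta} holds at each step
of the backward recursion.
\end{theorem}
\begin{proof}
We argue backward from $P^i_T=Q^i_T$. Suppose that the NE is unique from time $t+1$ on,
with values of the stated form, and that $\theta_t<1$. Fix $x$, and let $m^j$ be the mean
control of agent $j$ at time $t$. Up to terms that it does not control, agent $i$ solves
\eqref{eq:env} with
\[
M^i=R^i_t+(B^i_t)^\top P^i_{t+1}B^i_t,\qquad
M^ia^i=-(B^i_t)^\top P^i_{t+1}\Big(A_tx+\sum_{j\ne i}B^j_tm^j\Big).
\]
By Lemma~\ref{lem:student}, its best response is unique and has mean
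\begin{equation}\label{eq:br}
m^i=-G^i(B^i_t)^\top P^i_{t+1}\Big(A_tx+\sum_{j\ne i}B^j_tm^j\Big),
\end{equation}
where $G^i$ is the matrix in \eqref{eq:mean} for $M=M^i$. By \eqref{eq:kappa}, the right
side is a $\theta_t$-contraction in the norm $\max_i|m^i|$. So the stage game has a unique
equilibrium, (b) holds, and $m^i$ and $a^i$ are linear in $x$.

By \eqref{eq:second}, each entry of the second moment of $u^i_t$ is a constant plus a
quadratic form in $x$. By \eqref{eq:dstud}, so is
$\tau\Omega(\pi^i)=d_{M^i}(a^i)-\int\|u-a^i\|^2_{M^i}d\pi^i$. Since the controls are
independent given $x$, it follows that $J^i_t(x)=x^\top P^i_tx+q^i_t$. Costs are
nonnegative, so $P^i_t\succeq0$. This completes the induction.

It remains to verify \eqref{eq:theta} for large $\tau$. Suppose
$\max_i\|P^i_{t+1}\|\le\gamma$ for all large $\tau$. Since $\kappa_\nu(\tau)\to0$, we have
$\theta_t\le1/2$ for large $\tau$. From \eqref{eq:br} and $\|G^i\|\le1/r_0$ we get
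$|m^i|\le C|x|$, and then $\|a^i\|^2_{M^i}\le|M^ia^i|^2/r_0\le C|x|^2$. Here $C$ depends
only on $\gamma,r_0,N$ and the norms of $A_t,B^j_t,Q^j_t$. By \eqref{eq:dstud},
\[
\int\|u\|_{M^i}^2d\pi^i+\tau\Omega(\pi^i)\le2d_{M^i}(a^i)+2\|a^i\|^2_{M^i}\le2d_{M^i}(0)+C|x|^2 .
\]
As $r_0I\preceq R^i_t\preceq M^i$, this bounds the control costs, the penalties and all
second moments. So $J^i_t(x)$ is at most $C|x|^2$ plus a term independent of $x$, and
$\|P^i_t\|\le C$ for all large $\tau$. After $T$ such steps we obtain $\tau_0$.
\end{proof}

For $\nu>2$ we have $\kappa_\nu(\tau)\le2/(\tau(1-4/\nu^2))$. With
$\gamma_P=\max_{i,t}\|P^i_t\|$, condition \eqref{eq:theta} therefore follows from
\[
\tau\,(1-4/\nu^2)>2\gamma_B^2\gamma_P(N-1),
\]
which takes the form \eqref{eq:source} as $\nu\to\infty$. Our last result shows that the
order $\alpha$ dictates the prior.

\begin{theorem}\label{thm:converse}
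Let $\mu$ have a continuous positive density that is not an affine image of $\mu_\nu$, and
let $\Omega$ be given by \eqref{eq:tsallis}. For every $\tau>0$ and all sufficiently large
$\epsilon$, the game $\Gs_3(\epsilon I)$ has at least two NE.
\end{theorem}
\begin{proof}
Write $\mu(u)$ for the density. In \eqref{eq:rc} with $M=\epsilon I$, substitute
$\epsilon=h^{-2-p/s}$, $u=a+hv$ and $c=h^{-p/s}\tilde c$. The law of $v$ has density
\[
\mu(a+hv)\bigg(\frac{(\tilde c-|v|^2)_+}{\tau(s+1)}\bigg)^{s}.
\]
Its total mass is strictly increasing in $\tilde c$. For fixed $\tilde c$ and $h\to0$, the
mass converges to a constant multiple of $\mu(a)\tilde c^{\,s+p/2}$. Hence the normalizing
value $\tilde c$ converges to a positive multiple of $\mu(a)^{-2/(\nu+p)}$, and so does
$\EE|v|^2$. The multiples do not depend on $a$. Substituting \eqref{eq:rc} into
\eqref{eq:env} gives
\[
h^{p/s}\big(d_{\epsilon I}(a)+\tau s\big)=\frac{s\tilde c+\EE|v|^2}{s+1}
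\longrightarrow C\mu(a)^{-2/(\nu+p)},\qquad C>0 .
\]
Suppose $d_{\epsilon I}$ is quadratic along a sequence $\epsilon\to\infty$. Pointwise limits
of quadratics are quadratic, so $\mu=Q^{-(\nu+p)/2}$ for a positive quadratic $Q$.
Integrability forces the Hessian of $Q$ to be positive definite. Then $\mu$ is an affine
image of $\mu_\nu$, a contradiction. Theorem~\ref{thm:test} completes the proof.
\end{proof}

By contrast, under $\mu_\nu$ Theorem~\ref{thm:student} provides a single $\tau$ for which
all the games $\Gs_3(\epsilon I)$, $\epsilon\ge2$, have a unique NE.

\section{Conclusion \& Future Work}
We have shown that the uniqueness theorem of \cite{zaman} extends to no other
$f$-divergence from the standard normal prior, and to no non-Gaussian prior density under
relative entropy. In each case one fixed game is a counterexample at every regularization
weight. The theorem does extend when a Tsallis relative entropy is paired with the matching
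Student prior.

Three questions remain. We have not classified all pairs $(f,\mu)$, and we do not know
whether the Gaussian and Student families are the only ones with quadratic envelopes for all
$M$. Lemma~\ref{lem:rigid} uses two control dimensions, so it leaves scalar controls with a
general superlinear $f$ undecided. Finally, it would be useful to know how fast the set $X$
recedes from the origin as $\tau$ grows.

\end{document}
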